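\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\bg}{{\bm{\gamma}}}
\newcommand{\bq}{{\mathbf{q}}}
\newcommand{\bu}{{\mathbf{u}}}
\newcommand{\be}{{\mathbf{e}}}
\newcommand{\bJ}{{\mathbf{J}}}
\newcommand{\bZ}{{\mathbf{Z}}}
\newcommand{\ind}{{\mathbf{1}}}
\newcommand{\tod}{\overset{d}{\to}}

\title{A Short Proof of Parametric Efficiency\\ under a Density Ratio Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

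\begin{abstract}
A small sample from one population often comes with a much larger sample from a related population.
\citet{ZC} showed that if a density ratio model links the two and the ratio of the sample sizes diverges, then empirical likelihood estimates the model parameter, and the distribution function and quantiles of the small-sample population, with parametric efficiency.
This article gives a short proof of all three statements under slightly weaker conditions.
They follow from one linearization of the fitted weights, whose error has an explicit bound in expectation.
The proof needs no limit for the Hessian, no higher derivatives of the likelihood, and no limit theorem for triangular arrays.
It extends to several small samples of unrelated sizes.
We also show that the accompanying Bahadur representation needs more than a continuous density, and we prove a corrected form without the logarithmic factor.
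\end{abstract}

\section{Introduction}
\label{sec:intro}

A current survey may be small while an earlier one is large, and a study of a rare disease may have few cases but many controls.
The large sample is useful only through an assumption that connects the populations.
The density ratio model (DRM) of \citet{Anderson} connects distributions $G_0,\ldots,G_m$ by
\begin{equation}
\mathrm{d}G_k(x)=\exp\{\bt_k^\top\bq(x)\}\,\mathrm{d}G_0(x),\qquad k=1,\ldots,m,
\label{eq:DRM}
\end{equation}
with a known basis function $\bq$ and an unspecified $G_0$.
It is usually fitted by empirical likelihood (EL), as in \citet{QZ}.
For samples of comparable sizes, \citet{BZhang} and \citet{CL} showed that the resulting quantile estimators improve on the sample quantiles.

How large can the improvement be?
If $G_0$ were known, \eqref{eq:DRM} would be an exponential family for $G_1$.
\citet[Theorems 4.2--4.4]{ZC} proved that not knowing $G_0$ costs nothing to first order when the sample sizes satisfy $n_0/n_1\to\infty$, however slowly.
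Their proof finds the limits of the score and the Hessian through limit theorems for triangular arrays.
It then bounds the third derivatives, obtains a preliminary rate $n_1^{-1/3}$, and expands the score to refine that rate.
The distribution estimator requires a separate third-order expansion, which is repeated at a moving point for quantiles.

In this article, we replace these expansions by one lemma.
The score and the distribution estimator are both integrals against the same weighted empirical measure, so we linearize the weights themselves.
At the true parameter this measure is exactly unbiased for $G_1$.
Unbiasedness controls both its variance and the error of linearization, without treating the two samples separately.
Integrating $\bq$ then gives the result for the parameter, and integrating indicators gives the other two.
Normality comes from the ordinary central limit theorem for one sample mean.

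We know of no other proof of the full result, but several works treat related problems.
\citet{Owen} studied logistic regression when one class has a fixed size and the other grows.
The closest argument is that of \citet{Wang}, for logistic regression with rare events and random class sizes.
It avoids a preliminary rate by the convexity lemma of \citet{HP}, but still verifies a Lindeberg condition and the local convergence of the Hessian.
It covers only the regression parameter and assumes all exponential moments.
More recently, \citet{YChen} studied the unbalanced regime under full parametric models, and \citet{MZL} studied it under the DRM for an entropic transport cost, with compact support and a continuous basis.

Our ingredients have earlier sources.
The weights are those of biased sampling \citep{Vardi} and of the balance heuristic in importance sampling \citep{VG}, where their unbiasedness and the second-moment bound on the variance are standard.
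\citet{CL} and \citet{ZC} also use the unbiasedness, and the latter observe that the fluctuation at the true parameter is negligible.
We read the likelihood equation as a calibration equation in the sense of \citet{DS}.
Locating a root through uniform linearity and monotonicity is a classical device; see \citet{Jur}.
What we add is the direct bound behind Lemma~\ref{lem:main} and the reduction of all three results to it.

Section~\ref{sec:problem} states the conditions, and Section~\ref{sec:para} computes the parametric benchmark.
Section~\ref{sec:DRM} gives the lemma and the theorems, the latter numbered as in \citet{ZC}.
Their supplementary Theorem 4.5 is false as stated, so there we give a counterexample and a correction.
Section~\ref{sec:multi} treats several small samples, and Section~\ref{sec:disc} concludes.
The proofs are in the Appendix, where Sections~\ref{app:lemma}--\ref{app:quan} establish the main result.

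\section{The research problem}
\label{sec:problem}

Until Section~\ref{sec:multi} we take $m=1$.
We observe independent real variables $x_{kj}\sim G_k$, for $k=0,1$ and $j=1,\ldots,n_k$, where
\[
\mathrm{d}G_1=\exp(\bt^{*\top}\bq)\,\mathrm{d}G_0,
\qquad
\bq^\top=(1,\bq_-^\top),\qquad \bt^*\in\mathbb{R}^d .
\]
Note that $\|\bq\|\ge1$.
We write $\E_k$, $\Var_k$ and $\Cov_k$ for moments under $G_k$, and omit the subscript for moments over the data.
The indicator of $(-\infty,x]$ is $\ind_x$.
We assume the following.
\begin{enumerate}[(i)]
\item $n_1\to\infty$ and $n_0/n_1\to\infty$.
\item The matrix $\bJ=\E_1[\bq\bq^\top]$ is positive definite.
\item $\E_1[\exp(c\|\bq\|)]<\infty$ for some $c>0$.
\end{enumerate}

The conditions of \citet{ZC} imply these.
They assume (i) and that $\E_0[\bq\bq^\top]$ is positive definite, which gives (ii) because $G_0$ and $G_1$ have the same null sets.
They also assume that the moment generating function of $\bq$ is finite near $\mathbf{0}$ and near $\bt^*$, under both distributions.
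Condition (iii) is equivalent to finiteness near $\mathbf{0}$ under $G_1$ alone.

The estimands are $\bt^*$, $G_1(x)$, and $\xi_p=\inf\{x:G_1(x)\ge p\}$ for $0<p<1$.
The problem is to show that their EL estimators have the same limiting distributions as the parametric maximum likelihood estimators (MLEs).

\section{Efficiency under the parametric submodel}
\label{sec:para}

All the limiting distributions come from the sample mean $\bar\bq=n_1^{-1}\sum_j\bq(x_{1j})$.
Put
\[
\bZ_n=\sqrt{n_1}\,(\bar\bq-\E_1[\bq]),
\qquad
W_n(x)=\E_1[\bq\ind_x]^\top\bJ^{-1}\bZ_n .
\]
With $\be=(1,0,\ldots,0)^\top$ we have $\E_1[\bq]=\bJ\be$, so $\Var(\bZ_n)=\bJ-\bJ\be\be^\top\bJ$.
By the central limit theorem,
\begin{equation}
\bJ^{-1}\bZ_n\tod N(\mathbf{0},\,\bJ^{-1}-\be\be^\top).
\label{eq:cltZ}
\end{equation}
The vector $\bJ^{-1}\E_1[\bq\ind_x]$ consists of the intercept and slope in the least squares regression of $\ind_x$ on $\bq_-$ under $G_1$.
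The slope is $\Var_1^{-1}[\bq_-]\bg(x)$, where
\[
\bg(x)=\Cov_1[\bq_-,\ind_x]=\E_1[\bq_-\ind_x]-G_1(x)\E_1[\bq_-].
\]
The first entry of $\bZ_n$ is zero, so only the slope contributes to $W_n(x)$.
Hence
\begin{equation}
W_n(x)\tod N(0,\sigma^2(x)),
\qquad
\sigma^2(x)=\bg(x)^\top\Var_1^{-1}[\bq_-]\,\bg(x).
\label{eq:cltW}
\end{equation}

To see that these are the parametric limits, suppose that $G_0$ is known.
The MLE $\tilde\bt$ solves $\E_0[\bq\exp(\bt^\top\bq)]=\bar\bq$, whose first coordinate is the normalization.
By (iii) the left side is smooth near $\bt^*$, where its value is $\E_1[\bq]$ and its Jacobian is $\bJ$.
The inverse function theorem gives
\[
\sqrt{n_1}(\tilde\bt-\bt^*)=\bJ^{-1}\bZ_n+o_p(1).
\]
The function $\bt\mapsto\E_0[\ind_x\exp(\bt^\top\bq)]$ has gradient $\E_1[\bq\ind_x]$ at $\bt^*$, and its second derivatives near $\bt^*$ are bounded uniformly in $x$.
Thus the MLE of $G_1$ satisfies
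\[
\sqrt{n_1}\{\tilde G_1(x)-G_1(x)\}=W_n(x)+o_p(1)
\]
uniformly in $x$.
If $G_1$ has derivative $g_1(\xi_p)>0$ at $\xi_p$, inversion as in Section~\ref{app:quan} gives the asymptotic variance $\sigma^2(\xi_p)/g_1^2(\xi_p)$ for the MLE of $\xi_p$.
These three variances are the benchmarks of \citet[Section 3]{ZC}.

\section{Efficiency under the DRM}
\label{sec:DRM}

\subsection{The EL weights}
\label{sec:EL}

The EL method maximizes $\sum_{k,j}\log p_{kj}+n_1\bt^\top\bar\bq$ over $\bt$ and positive masses $p_{kj}$, subject to
$\sum_{k,j}p_{kj}=1$ and $\sum_{k,j}p_{kj}\exp\{\bt^\top\bq(x_{kj})\}=1$.
Its dual function \citep{QZ,KL} is
\[
\ell_n(\bt)=n_1\bt^\top\bar\bq-\sum_{k,j}\log\big[n_0+n_1\exp\{\bt^\top\bq(x_{kj})\}\big].
\]
This function is concave.
It is strictly concave when the $\bq(x_{kj})$ span $\mathbb{R}^d$, which has probability tending to one by (ii).
Define weights and a weighted empirical measure by
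\[
w_{\bt}=\frac{\exp(\bt^\top\bq)}{n_0+n_1\exp(\bt^\top\bq)},
\qquad
H_{\bt}(f)=\sum_{k,j}w_{\bt}(x_{kj})f(x_{kj}).
\]
Then
\begin{equation}
\nabla\ell_n(\bt)=n_1\{\bar\bq-H_{\bt}(\bq)\}.
\label{eq:score}
\end{equation}
A maximizer $\hat\bt$ of $\ell_n$ therefore satisfies $H_{\hat\bt}(\bq)=\bar\bq$, and in particular $H_{\hat\bt}(1)=1$.
The EL estimators are
\[
\hat\bt,\qquad
\hat G_1(x)=H_{\hat\bt}(\ind_x),\qquad
\hat\xi_p=\inf\{x:\hat G_1(x)\ge p\}.
\]
They may be defined arbitrarily when $\ell_n$ has no unique maximizer.

The duality is quickly checked.
Under the constraints, the numbers $y_{kj}=p_{kj}[n_0+n_1\exp\{\bt^\top\bq(x_{kj})\}]$ average to one.
The log-EL equals $\ell_n(\bt)+\sum\log y_{kj}$, which is at most $\ell_n(\bt)$, with equality exactly when every $y_{kj}=1$.
That choice is feasible at $\hat\bt$ because $H_{\hat\bt}(1)=1$.

The following lemma says that near $\bt^*$, the measure $H_{\bt}$ has the same linear expansion as the parametric measure $\exp(\bt^\top\bq)\,\mathrm{d}G_0$.

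\begin{lemma}
\label{lem:main}
Assume (i)--(iii).
For every $M>0$ and every sequence of nonrandom measurable functions with $|f_n|\le\|\bq\|$,
\[
\sup_{\|\bu\|\le M}
\Big|\sqrt{n_1}\big\{H_{\bt^*+\bu/\sqrt{n_1}}(f_n)-\E_1[f_n]\big\}-\bu^\top\E_1[\bq f_n]\Big|=o_p(1).
\]
\end{lemma}

\subsection{Parameter estimation under the DRM}

Applied to the coordinates of $\bq$, the lemma linearizes the score \eqref{eq:score}.

\begin{theorem}
\label{thm:theta}
Assume (i)--(iii).
With probability tending to one, $\ell_n$ has a unique maximizer $\hat\bt$, and
\[
\sqrt{n_1}(\hat\bt-\bt^*)=\bJ^{-1}\bZ_n+o_p(1)\tod N(\mathbf{0},\,\bJ^{-1}-\be\be^\top).
\]
\end{theorem}

\subsection{Distribution estimation under the DRM}

Applied to indicators, the same lemma linearizes $\hat G_1$.

\begin{theorem}
\label{thm:dist}
Assume (i)--(iii).
For every nonrandom sequence $x_n$,
\[
\sqrt{n_1}\{\hat G_1(x_n)-G_1(x_n)\}=W_n(x_n)+o_p(1).
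\]
In particular, $\sqrt{n_1}\{\hat G_1(x)-G_1(x)\}\tod N(0,\sigma^2(x))$ for every $x$.
\end{theorem}

Comparison with Section~\ref{sec:para} shows that $\hat\bt$ and $\hat G_1(x)$ are within $o_p(n_1^{-1/2})$ of the MLEs that use the true $G_0$.

\subsection{Quantile estimation under the DRM}

\begin{theorem}
\label{thm:quan}
Assume (i)--(iii), and let $G_1$ have derivative $g_1(\xi_p)>0$ at $\xi_p$.
Then
\[
\sqrt{n_1}(\hat\xi_p-\xi_p)\tod N\big(0,\,\sigma^2(\xi_p)/g_1^2(\xi_p)\big).
\]
\end{theorem}

The hypothesis holds when $G_1$ has a density that is continuous and positive at $\xi_p$, as \citet{ZC} assume.
The limiting variance is allowed to be zero.
This completes the main result.

Their Theorem 4.5 adds a representation of the type introduced by \citet{Bahadur}.
Under the same assumption on the density, it asserts that
\[
R_n=\hat\xi_p-\xi_p-\frac{p-\hat G_1(\xi_p)}{g_1(\xi_p)}
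\]
is $O_p(n_1^{-3/4}\log^{1/2}n_1)$.
In fact the order of $R_n$ depends on
$\rho(h)=G_1(\xi_p+h)-p-g_1(\xi_p)h$.

\begin{theorem}
\label{thm:bahadur}
Assume (i)--(iii), and let $G_1$ have a Lebesgue density $g_1$ that is continuous and positive at $\xi_p$.
Then
\[
R_n=-\rho(\hat\xi_p-\xi_p)/g_1(\xi_p)+O_p(n_1^{-3/4}).
\]
Consequently $R_n=o_p(n_1^{-1/2})$.
If also $\rho(h)=O(|h|^{3/2})$, as when $g_1$ is Lipschitz near $\xi_p$, then $R_n=O_p(n_1^{-3/4})$.
\end{theorem}

The order $o_p(n_1^{-1/2})$ parallels the result of \citet{Ghosh} for sample quantiles.
To see that continuity does not give the asserted rate, take $\bq(x)=(1,x)^\top$ and $p=1/2$, and let $G_0=G_1$ have density $\frac{5}{18}(1+|x|^{1/4})$ on $[-1,1]$.
All the assumptions of \citet{ZC} hold.
Here $\xi_p=0$, $|\rho(h)|/g_1(0)=\frac45|h|^{5/4}$ for $|h|\le1$, and $\bg(0)=\int_{-1}^0x\,\mathrm{d}G_1(x)\ne0$.
Thus $\sqrt{n_1}\,\hat\xi_p$ has a nondegenerate normal limit $Y$, and
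\[
n_1^{5/8}|R_n|\tod\tfrac45|Y|^{5/4}.
\]
So $R_n$ is not $O_p(n_1^{-3/4}\log^{1/2}n_1)$.
The original proof takes $\rho(\hat\xi_p-\xi_p)$ to be $O_p(n_1^{-1})$.
Whenever that step is valid, Theorem~\ref{thm:bahadur} gives the asserted rate without the logarithm.

\section{Efficiency with several small samples}
\label{sec:multi}

\citet{ZC} state that their findings carry over to $m>1$, and give the proofs for $m=1$.
Our argument covers any fixed $m$.
Put $\bt_0=\mathbf{0}$, let $\bar\bq_k$ be the mean of $\bq$ in sample $k$, and define
\begin{gather*}
S_{\bt}=\sum_{l=0}^m n_l\exp(\bt_l^\top\bq),
\qquad
w_{k,\bt}=\exp(\bt_k^\top\bq)/S_{\bt},\\
\ell_n(\bt)=\sum_{k=1}^m n_k\bt_k^\top\bar\bq_k-\sum_{k,j}\log S_{\bt}(x_{kj}).
\end{gather*}
The estimators for population $k$ are built from $w_{k,\hat\bt}$ as in Section~\ref{sec:EL}.

\begin{cor}
\label{cor:multi}
Suppose that (i)--(iii) hold with $(n_k,G_k)$ in place of $(n_1,G_1)$ for every $k=1,\ldots,m$.
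Then Theorems~\ref{thm:theta}--\ref{thm:quan} hold for each of these populations, with scaling $\sqrt{n_k}$.
No relation among $n_1,\ldots,n_m$ is required.
\end{cor}

\section{Conclusions and discussion}
\label{sec:disc}

The proof identifies the role of the large sample.
The quantity $n_1w_{\bt^*}(x)$ is the share of the pooled density at $x$ that belongs to the small sample.
Condition (i) sends this share to zero at every $x$, and that is the only use of $n_0/n_1\to\infty$.
The share bounds both the noise in the pooled measure and the departure of the weights from an exact exponential tilt.
Once it vanishes, only the randomness of $\bar\bq$ remains, as in the parametric model.

When $\sigma^2(x)=0$, Theorem~\ref{thm:dist} says only that the error is $o_p(n_1^{-1/2})$.
A nondegenerate limit then requires a finer expansion, such as the one \citet{MZL} obtain for the transport cost.

\appendix
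\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:main}}
\label{app:lemma}

The lemma combines an identity for expectations with a pointwise inequality for the weights.

\begin{proof}
Write $w=w_{\bt^*}$, $H=H_{\bt^*}$ and $\pi=n_1w$.
Then $0<\pi<1$, and $\pi\to0$ pointwise by (i).
Since $w\,\mathrm{d}(n_0G_0+n_1G_1)=\mathrm{d}G_1$ and the observations are independent, every $f\in L^2(G_1)$ satisfies
\begin{equation}
\E[H(f)]=\E_1[f],
\qquad
\Var[H(f)]\le\E[H(wf^2)]=n_1^{-1}\E_1[\pi f^2].
\label{eq:moments}
\end{equation}

Let $t=(\bt-\bt^*)^\top\bq$.
The definition of the weights gives
\begin{equation}
\frac{w_{\bt}}{w}=\frac{1}{\pi+(1-\pi)e^{-t}}
=e^t+\frac{\pi(1-e^t)}{\pi+(1-\pi)e^{-t}}.
\label{eq:ratio}
\end{equation}
The denominator is at least $e^{-|t|}$, while $|e^t-1|\le|t|e^{|t|}$ and $|e^t-1-t|\le t^2e^{|t|}$.
Hence
\begin{equation}
|w_{\bt}-w(1+t)|\le w\,(\pi|t|+t^2)\,e^{2|t|}.
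\label{eq:pointwise}
\end{equation}

Take $\bt=\bt^*+\bu/\sqrt{n_1}$ with $\|\bu\|\le M$.
Multiplying \eqref{eq:pointwise} by $\sqrt{n_1}\,|f_n|$ and summing over the data, we get
\[
\big|\sqrt{n_1}\{H_{\bt}(f_n)-H(f_n)\}-\bu^\top H(\bq f_n)\big|\le H(\Delta_n),
\]
where
\[
\Delta_n=M\|\bq\|^2\Big(\pi+\frac{M\|\bq\|}{\sqrt{n_1}}\Big)\exp\Big(\frac{2M\|\bq\|}{\sqrt{n_1}}\Big)
\]
is a nonrandom function that does not depend on $\bu$.
Because $f_n$ is the first coordinate of $\bq f_n$, the supremum in the lemma is at most
\[
(\sqrt{n_1}+M)\,\big\|H(\bq f_n)-\E_1[\bq f_n]\big\|+H(\Delta_n).
\]
By \eqref{eq:moments}, for large $n_1$ this bound has expectation at most
\[
(1+M)\big\{\E_1[\pi\|\bq\|^4]\big\}^{1/2}+\E_1[\Delta_n].
\]
Both integrands tend to zero pointwise and are eventually bounded by a constant times $\exp(c\|\bq\|)$.
Dominated convergence and Markov's inequality finish the proof.
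\end{proof}

\subsection{Proof of Theorem~\ref{thm:theta}}
\label{app:theta}

The linearized score both locates the maximizer and determines it to first order.

\begin{proof}
Let $L_n(\bu)=\ell_n(\bt^*+\bu/\sqrt{n_1})$.
By \eqref{eq:score} and Lemma~\ref{lem:main} for the coordinates of $\bq$,
\begin{equation}
\nabla L_n(\bu)=\bZ_n-\bJ\bu+o_p(1)
\quad\text{uniformly on each ball }\|\bu\|\le M.
\label{eq:linear}
\end{equation}
Let $\lambda>0$ be the smallest eigenvalue of $\bJ$.
Given $\epsilon>0$, Chebyshev's inequality provides $M$ such that $P(\|\bZ_n\|>\lambda M/2)<\epsilon$ for all $n_1$.
By \eqref{eq:linear}, with probability at least $1-\epsilon-o(1)$ we have $\bu^\top\nabla L_n(\bu)<0$ on the whole sphere $\|\bu\|=M$.
On that event, the concave function $L_n$ decreases strictly along every ray from the origin once the ray leaves the ball.
It therefore attains its global maximum in the ball.

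Together with the strict concavity noted in Section~\ref{sec:EL}, this gives existence and uniqueness with probability tending to one, and shows that $\hat\bu=\sqrt{n_1}(\hat\bt-\bt^*)$ is $O_p(1)$.
We may thus put $\bu=\hat\bu$ in \eqref{eq:linear}, obtaining $\hat\bu=\bJ^{-1}\bZ_n+o_p(1)$.
Now apply \eqref{eq:cltZ}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dist}}
\label{app:dist}

\begin{proof}
Since $\hat\bu=O_p(1)$, Lemma~\ref{lem:main} applies with $\bu=\hat\bu$ and $f_n=\ind_{x_n}$.
It gives
\[
\sqrt{n_1}\{\hat G_1(x_n)-G_1(x_n)\}=\hat\bu^\top\E_1[\bq\ind_{x_n}]+o_p(1)=W_n(x_n)+o_p(1).
\]
For a fixed $x$, apply \eqref{eq:cltW}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quan}}
\label{app:quan}

Like \citet{ZC}, we use the classical inversion argument \citep[Section 2.3]{Serfling}.

\begin{proof}
Fix $s$ and let $x_n=\xi_p+s/\sqrt{n_1}$.
As $G_1$ is continuous at $\xi_p$, we have $G_1(\xi_p)=p$ and $\E_1[\bq\ind_{x_n}]\to\E_1[\bq\ind_{\xi_p}]$.
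Theorem~\ref{thm:dist} and differentiability then give
\[
\sqrt{n_1}\{\hat G_1(x_n)-p\}=g_1(\xi_p)s+W_n(\xi_p)+o_p(1).
\]
Since $\hat\xi_p\le x_n$ exactly when $\hat G_1(x_n)\ge p$,
\[
P\{\sqrt{n_1}(\hat\xi_p-\xi_p)\le s\}=P\{-W_n(\xi_p)/g_1(\xi_p)+o_p(1)\le s\}.
\]
By \eqref{eq:cltW} and Slutsky's theorem, this converges to the stated distribution function at each of its continuity points.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bahadur}}

The main result does not depend on this section.
We use two standard inequalities.
The first is symmetrization \citep[Lemma 2.3.6]{VW}: for independent $X_i$ and independent uniform signs $\varepsilon_i$,
\[
\E\sup_f\Big|\sum_i\{f(X_i)-\E f(X_i)\}\Big|\le2\,\E\sup_f\Big|\sum_i\varepsilon_if(X_i)\Big|.
\]
The second is Doob's inequality $\E\max_{i\le N}T_i^2\le4\,\E T_N^2$ for a martingale $(T_i)$.

\begin{proof}
Let $I=\{x:|x-\xi_p|\le M/\sqrt{n_1}\}$, so that $G_1(I)=O(n_1^{-1/2})$.
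By Theorems~\ref{thm:theta} and~\ref{thm:quan}, it suffices to argue, for each fixed $M$, on the event that $\|\hat\bu\|\le M$ and $\hat\xi_p\in I$.
Write $H_{\bt}(A)$ for the mass of a set $A$, and $\ind_I$ for the indicator of $I$.
We claim that
\begin{equation}
\sup_A|H_{\hat\bt}(A)-G_1(A)|=O_p(n_1^{-3/4}),
\label{eq:osc}
\end{equation}
where $A$ ranges over the subintervals of $I$, including single points.

By \eqref{eq:ratio}, $w_{\bt}/w$ lies between $1$ and $e^t$.
Therefore
\[
\sup_A|H_{\hat\bt}(A)-H(A)|\le Mn_1^{-1/2}H\big(\|\bq\|e^{M\|\bq\|/\sqrt{n_1}}\ind_I\big).
\]
By \eqref{eq:moments}, (iii) and the Cauchy--Schwarz inequality, the right side has expectation $O(n_1^{-1/2})G_1(I)^{1/2}=O(n_1^{-3/4})$.

Next symmetrize $H(A)-G_1(A)$, condition on the data, and sort the observations in $I$.
The signed sum over any $A$ is a difference of two partial sums of the terms $\varepsilon_{kj}w(x_{kj})$.
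These partial sums form a martingale with final variance $H(w\ind_I)\le H(I)/n_1$.
Doob's and Jensen's inequalities give
\[
\E\sup_A|H(A)-G_1(A)|\le8\{G_1(I)/n_1\}^{1/2}=O(n_1^{-3/4}),
\]
which proves \eqref{eq:osc}.

Since $G_1$ has no atoms, \eqref{eq:osc} gives $0\le\hat G_1(\hat\xi_p)-p\le H_{\hat\bt}(\{\hat\xi_p\})=O_p(n_1^{-3/4})$.
Applying \eqref{eq:osc} to the half-open interval between $\xi_p$ and $\hat\xi_p$ now yields
\[
p-\hat G_1(\xi_p)=G_1(\hat\xi_p)-p+O_p(n_1^{-3/4}).
\]
By the definition of $\rho$, this is the first assertion.
The others follow from $\rho(h)=o(|h|)$ and $\hat\xi_p-\xi_p=O_p(n_1^{-1/2})$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:multi}}

The only new point is that the small samples do not interact to first order.

\begin{proof}
Put $w_k=w_{k,\bt^*}$ and $\pi_k=n_kw_k$.
Then $\sum_{l=0}^m\pi_l=1$, $\pi_k\to0$ pointwise for $k\ge1$, and
\begin{equation}
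n_k\,\mathrm{d}G_k=\pi_k\,\mathrm{d}\Big(\sum_{l=0}^mn_lG_l\Big).
\label{eq:mix}
\end{equation}
Hence \eqref{eq:moments} holds for each population.
Let $\bt_l=\bt_l^*+\bu_l/\sqrt{n_l}$ with $\|\bu_l\|\le M$ for $l\ge1$.
Put $t_l=\bu_l^\top\bq/\sqrt{n_l}$, $t_0=0$ and $\tau=\max_l|t_l|$.
Then $w_{k,\bt}/w_k=e^{t_k}/D$, where $D=\sum_{l=0}^m\pi_le^{t_l}$ satisfies $D\ge e^{-\tau}$ and $|D-1|\le e^\tau\sum_l\pi_l|t_l|$.
In place of \eqref{eq:pointwise} we obtain
\[
|w_{k,\bt}-w_k(1+t_k)|\le w_k\Big(t_k^2+\sum_{l=1}^m\pi_l|t_l|\Big)e^{3\tau}.
\]

Choose one $c$ that serves in (iii) for all $k\ge1$.
Eventually $3\tau\le c\|\bq\|/2$.
With $F=\|\bq\|^2\exp(c\|\bq\|/2)$, the term $\E_1[\Delta_n]$ in Section~\ref{app:lemma} is thus replaced by
\[
M^2n_k^{-1/2}\,\E_k[\|\bq\|F]+M\sum_{l=1}^m(n_k/n_l)^{1/2}\,\E_k[\pi_lF].
\]
The first term tends to zero.
For the others, \eqref{eq:mix} gives $n_k\E_k[\pi_lF]=n_l\E_l[\pi_kF]$, so
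\[
(n_k/n_l)^{1/2}\,\E_k[\pi_lF]=\big\{\E_k[\pi_lF]\,\E_l[\pi_kF]\big\}^{1/2}\to0
\]
by dominated convergence, whatever the ratio $n_k/n_l$.
Lemma~\ref{lem:main} therefore holds for each $k\ge1$, uniformly over bounded $(\bu_1,\ldots,\bu_m)$.

The function $\ell_n$ is again concave, and strictly so when the $\bq(x_{kj})$ span $\mathbb{R}^d$.
Equation \eqref{eq:linear} holds with the vectors $\sqrt{n_k}(\bar\bq_k-\E_k[\bq])$ stacked in $\bZ_n$, and with $\bJ$ block diagonal with blocks $\E_k[\bq\bq^\top]$.
The arguments of Sections~\ref{app:theta}--\ref{app:quan} now apply unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson(1979)]{Anderson}
J.~A. Anderson. Multivariate logistic compounds. \emph{Biometrika}, 66:17--26, 1979.

\bibitem[Bahadur(1966)]{Bahadur}
R.~R. Bahadur. A note on quantiles in large samples. \emph{Ann. Math. Statist.}, 37:577--580, 1966.

\bibitem[Chen and Liu(2013)]{CL}
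J.~Chen and Y.~Liu. Quantile and quantile-function estimations under density ratio model. \emph{Ann. Statist.}, 41:1669--1692, 2013.

\bibitem[Chen(2026)]{YChen}
Y.-C. Chen. On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610, 2026.

\bibitem[Deville and S{\"a}rndal(1992)]{DS}
J.-C. Deville and C.-E. S{\"a}rndal. Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87:376--382, 1992.

\bibitem[Ghosh(1971)]{Ghosh}
J.~K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.}, 42:1957--1961, 1971.

\bibitem[Hjort and Pollard(1993)]{HP}
N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Preprint, University of Oslo and Yale University, 1993.

\bibitem[Jure{\v{c}}kov{\'a}(1971)]{Jur}
J.~Jure{\v{c}}kov{\'a}. Nonparametric estimate of regression coefficients. \emph{Ann. Math. Statist.}, 42:1328--1338, 1971.

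\bibitem[Keziou and Leoni-Aubin(2008)]{KL}
A.~Keziou and S.~Leoni-Aubin. On empirical likelihood for semiparametric two-sample density ratio models. \emph{J. Statist. Plann. Inference}, 138:915--928, 2008.

\bibitem[Ma et~al.(2026)]{MZL}
Y.~Ma, W.~Zhuang, and H.~Liu. Semiparametric efficiency for entropic optimal transport under structured distribution shift. arXiv:2611.27261, 2026.

\bibitem[Owen(2007)]{Owen}
A.~B. Owen. Infinitely imbalanced logistic regression. \emph{J. Mach. Learn. Res.}, 8:761--773, 2007.

\bibitem[Qin and Zhang(1997)]{QZ}
J.~Qin and B.~Zhang. A goodness-of-fit test for logistic regression models based on case-control data. \emph{Biometrika}, 84:609--618, 1997.

\bibitem[Serfling(1980)]{Serfling}
R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem[van der Vaart and Wellner(1996)]{VW}
A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

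\bibitem[Vardi(1985)]{Vardi}
Y.~Vardi. Empirical distributions in selection bias models. \emph{Ann. Statist.}, 13:178--203, 1985.

\bibitem[Veach and Guibas(1995)]{VG}
E.~Veach and L.~J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In \emph{Proceedings of SIGGRAPH '95}, pages 419--428, 1995.

\bibitem[Wang(2020)]{Wang}
H.~Wang. Logistic regression for massive data with rare events. arXiv:2006.00683, 2020.

\bibitem[Zhang and Chen(2023)]{ZC}
A.~G. Zhang and J.~Chen. Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103, 2023.

\bibitem[Zhang(2000)]{BZhang}
B.~Zhang. Quantile estimation under a two-sample semi-parametric model. \emph{Bernoulli}, 6:491--511, 2000.

\end{thebibliography}

\end{document}
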